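# Coresets for Lower Envelopes of Polynomials

Claude

*Autonomous unpublished manuscript*

> "So, naturalists observe, a flea / Has smaller fleas that on him prey; / And these have smaller still to bite 'em, / And so proceed *ad infinitum*."
>
> – On Poetry: A Rhapsody, Jonathan Swift

### Abstract

Let $P$ be a set of $n$ points on the real line, and consider the functions $\min(|q_1|,\dots,|q_k|)$, where the $q_j$ are polynomials of degree at most $r$. We ask for a small weighted subset of $P$ that approximates the sum of every such function within $1\pm\varepsilon$.

For fixed $k\ge2$, we show that $O(r^{2k}\log^k(2r)\,\varepsilon^{-1}\log n)$ points always suffice. In the worst case $\Omega(r^{2k-1}\varepsilon^{-1}\log n)$ points are needed, provided $\varepsilon\le1/10$ and $n\ge r^{4k}/\varepsilon^2$. For the total sensitivity the exponents match: when $n\ge r^{4k}$, its worst-case value is $r^{2k-1}\log n$, up to a factor of $O(\log^k(2r))$.

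The upper bounds rest on a correlation inequality for planar Brownian motion and collinear slits. They also give coresets for fitting $k$ polynomial graphs to arbitrary points in the plane, under vertical distance.

## 1 Introduction

We are interested in the following instance of the discrete integration problem of Har-Peled [Har06].

**Problem 1.1** Let $\mathcal F_{k,r}$ be the family of functions $f(x)=\min_{j\le k}|q_j(x)|$, where the $q_j$ are real polynomials of degree at most $r$. Given $n$ points $P$ on the line, an *$\varepsilon$-coreset* is a subset $\mathcal S\subseteq P$, with weights $w\ge0$, such that
$$\forall f\in\mathcal F_{k,r}\qquad |f(\mathcal S)-f(P)|\le\varepsilon f(P).$$
Here $f(P)=\sum_{p\in P}f(p)$ and $f(\mathcal S)=\sum_{p\in\mathcal S}w(p)f(p)$. How fast must the size of $\mathcal S$ grow with $r$?

The family $\mathcal F_{k,1}$ contains the cost functions of $k$ weighted centers, which arise when points are clustered around $k$ lines. Higher degrees arise in the same way when the lines are replaced by graphs of polynomials, as in a mixture of polynomial regressions.

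For weighted centers, Har-Peled [Har06], improving on Feldman *et al.* [FFS06], obtained coresets of size $O((\varepsilon^{-1}\log n)^{k+1})$. He also proved a lower bound of $\Omega(\max[(k/\varepsilon)\log(n/k),2^k])$. Later work proceeds through the *total sensitivity* [LS10], the quantity that controls importance sampling. For fixed $k$ it is $O(\log n)$, both for weighted centers [FS12] and for lines [VX12].

For higher degrees one can linearize, and treat the polynomials as hyperplanes in $\mathbb R^{r+1}$. However, general point sets have no small coresets already for covering by two slabs in $\mathbb R^3$ [Har04]. The positive results for hyperplanes [EV05, VX12, TWZ+22] assume bounded integer coordinates, and their bounds are at least exponential in the dimension. We know of no earlier bound for Problem 1.1, with $k\ge2$, that is polynomial in $r$ and $\log n$.

A single polynomial has $r+1$ coefficients, and the lower bound for $r=1$ is $2^k$. This suggests that the answer should grow like $(r+1)^k$. It does not: every polynomial after the first costs a factor of about $r^2$. Our bounds, for fixed $k\ge2$, are as follows. The lower bounds assume $\varepsilon\le1/10$ and $n\ge r^{4k}/\varepsilon^2$ (for the first row, $n\ge r^{4k}$ is enough).

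| | Worst-case lower bound (Theorem 5.6) | Upper bound (Theorem 5.2) |
|---|---|---|
| Total sensitivity | $\Omega(r^{2k-1}\log n)$ | $O(r^{2k-1}\log^k(2r)\log n)$ |
| Coreset size | $\Omega(r^{2k-1}\varepsilon^{-1}\log n)$ | $O(r^{2k}\log^k(2r)\,\varepsilon^{-1}\log n)$ |

The lower bound alternates two ways of copying a point set. One uses copies of equal size, and the other uses copies of very different sizes.

For the upper bound, we count the points that a function of the family can isolate from all the others. We name each such point by the order in which Brownian paths visit the blocks of a binary partition. To get the exact exponent, we need the events of avoiding different subsets of the line to be positively correlated, with no loss. We prove this (Theorem 3.4 and Corollary 3.5). We are not aware of an earlier statement of this inequality.

Section 2 collects definitions and classical facts. Section 3 proves the correlation inequality, and Section 4 uses it to count isolated points. Section 5 contains the coreset, the lower bound and the application. Section 6 lists what remains open.

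## 2 Preliminaries

Throughout, $k\ge2$, $r\ge1$ and $n\ge2$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Points of $P$ may repeat. The *sensitivity* of $p\in P$ is $\sigma(p)=\sup f(p)/f(P)$, taken over $f\in\mathcal F_{k,r}$ with $f(P)>0$. The *total sensitivity* is $\sum_p\sigma(p)$.

**Observation 2.1** *For $f\in\mathcal F_{k,r}$ and $t>0$, each of the sets $\{f<t\}$ and $\{f\le t\}$ is a union of at most $kr$ intervals.*

A *slit set* is a finite, possibly empty, union of nondegenerate compact real intervals. For a nonempty slit set $E$, let $g_E(\cdot,z)$ be the Green function of its complement in the Riemann sphere, with pole $z$, and let $G_E=g_E(\cdot,\infty)$. On the interior of $E$ put
$$\kappa_E(z,\cdot)=\tfrac1\pi\partial_n g_E(\cdot,z),\qquad \omega_E=\tfrac1\pi\partial_n G_E,$$
where $\partial_n$ is the upward derivative. These are the densities of the point where planar Brownian motion first hits $E$, when started at $z$ and *at infinity*, respectively. The latter means that the starting point is uniform on a circle enclosing $E$.

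We use the following classical facts; see [Ran95, ST97, Tot01].

**(P1)** Let $R$ be the monic polynomial whose roots are the endpoints of the components of $E$. There is a monic polynomial $T$, with one simple root in each bounded gap of $E$ and no other roots, such that
$$G_E(z)=\operatorname{Re}\int^z\frac{T}{\sqrt R},\qquad \omega_E=\frac{|T|}{\pi\sqrt{|R|}}.$$
The integral starts at an endpoint, and $T$ depends analytically on the endpoints.

**(P2)** If $K\subseteq E$, then $\omega_K(x)=\omega_E(x)+\int_{E\setminus K}\kappa_K(z,x)\,\omega_E(z)\,dz$ for $x$ interior to $K$. For $J=[a,b]$ and real $z\notin J$,
$$\kappa_J(z,x)=\omega_J(x)\,\frac{\sqrt{(z-a)(z-b)}}{|z-x|}.$$

**(P3)** We have $G_E(z)=\int\log|z-t|\,\omega_E(t)\,dt+\text{const}$. In particular, $G_E$ increases with $|\operatorname{Im}z|$, and $G_E''<0$ on the gaps. A polynomial $q$ of degree at most $r$ satisfies $|q(z)|\le e^{rG_E(z)}\max_E|q|$.

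## 3 Avoiding slits

For a slit set $A$, an interval $J=[a,b]$ and $x\in(a,b)$, define
$$\alpha_A(J,x)=\frac{\omega_{A\cup J}(x)}{\omega_J(x)}\in(0,1].$$
This is the probability that a path from infinity, conditioned to first hit $J$ at $x$, avoids $A$ on the way. By (P2), it is continuous in $b$. By (P1), it extends continuously to $x=a$ and $x=b$.

**Lemma 3.1** *The function $\alpha_A(J,\cdot)$ is concave. Its maximum is at most $6\int_J\omega_{A\cup J}$.*

*Proof:* By (P2), $1-\alpha_A(J,x)$ is a nonnegative mixture of the functions $1/|z-x|$ with $z\notin J$, and these are convex on $J$. Now take $J=[-1,1]$. Concavity gives $\alpha_A(J,0)\ge\frac12\max\alpha_A$ and $\alpha_A(J,x)\ge(1-|x|)\,\alpha_A(J,0)$. Integrate against $\omega_J$, using $\int(1-|x|)\,\omega_J=1-2/\pi>1/3$. ∎

### 3.1 Moving an endpoint

Fix $a$, assume $b\notin A$, and let $E=A\cup J$. We use Hadamard's method of varying the boundary. Put
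$$h_A=-\frac{\partial_bG_E}{\alpha_A(J,b)},\qquad \lambda_A=\tfrac1\pi\partial_n h_A=-\frac{\partial_b\omega_E}{\alpha_A(J,b)}.$$
By (P1), the function $h_A$ is harmonic off $E$, including at $\infty$, and it vanishes on $E\setminus\{b\}$. Near $b$,
$$h_A(z)=\operatorname{Re}\frac{1+(z-b)H(z)}{\sqrt{(b-a)(z-b)}},$$
where $H$ is holomorphic, and real on the real axis. Hence $h_A>0$ off $E$, and $\lambda_A>0$ on the interior of $E$.

The singular part of $h_A$ does not depend on $A$. So, for a slit set $K\subseteq A$, the difference $h_K-h_A$ is continuous and vanishes on $K\cup J$. Off $K\cup J$, its Laplacian is the measure $-2\pi\lambda_A\,dx$ on $A$. It is therefore a Green potential, and taking normal derivatives gives
$$\lambda_K(s)=\lambda_A(s)+\int_{A\setminus(K\cup J)}\kappa_{K\cup J}(z,s)\,\lambda_A(z)\,dz \tag{1}$$
for $s$ interior to $K\cup J$. In particular, $\lambda_K\ge\lambda_A$ there.

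The next lemma is a form of the total positivity of planar hitting probabilities; compare Fomin [Fom01].

**Lemma 3.2** *Let $z\notin E$ lie on the circle $\mathbb R\cup\{\infty\}$. The ratio $\rho=h_A/g_E(\cdot,z)$, which equals $\lambda_A/\kappa_E(z,\cdot)$ on the interior of $E$, is nonincreasing along each of the two arcs from $b$ to $z$.*

*Proof:* Near a point of $E\setminus\{b\}$ both functions extend by odd reflection, in a square-root coordinate if the point is an endpoint. Thus $\rho$ is a continuous map from the closed upper half-plane, including $\infty$, to $[0,\infty]$. It has $\rho(b)=\infty$ and $\rho(z)=0$.

Let $\gamma>0$. Every component of $\{\rho>\gamma\}$ contains $b$. Otherwise, take the component together with its mirror image, and remove $E$. On this open set $h_A-\gamma g_E(\cdot,z)$ is positive, bounded and harmonic, with zero boundary values, which is impossible. Likewise, every component of $\{\rho<\gamma\}$ contains $z$.

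Suppose that $b,s,s',z$ appear in this order on an arc, with $\rho(s)<\gamma<\rho(s')$. Then disjoint paths in the closed half-plane join $b$ to $s'$ and $s$ to $z$. Their endpoints interleave, a contradiction. ∎

For $x\in(a,b)$, define $\theta_A(x)$ and $\xi_A(x)$ by
$$\theta_A(x)=\frac{\lambda_A(x)}{\lambda_\emptyset(x)},\qquad \partial_b\log\alpha_A(J,x)=\frac{1-\xi_A(x)}{2(b-x)}. \tag{2}$$

**Lemma 3.3** *Let $b\notin A$.*

*(i) $\xi_A(x)=\theta_A(x)\,\alpha_A(J,b)/\alpha_A(J,x)$.*

*(ii) $0<\xi_A(x)\le1$.*

*(iii) If $A=\bigcup_jA_j$ and $B\subseteq A$, all of them slit sets, then $\theta_B(x)\ge\prod_j\theta_{A_j}(x)$.*

*Proof:* (i) We have $\lambda_\emptyset=-\partial_b\omega_J=\omega_J/(2(b-x))$. Hence $\xi_A=-2(b-x)\,\partial_b\omega_E/\omega_E$, and the claim follows from the definition of $\lambda_A$.

(ii) Positivity follows from (i). Let $c_i$ be the roots of $T$. By (P1),
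$$\xi_A(x)=1-2(b-x)\sum_i\frac{\partial_bc_i}{c_i-x}.$$
Differentiating $G_E'(c_i)=0$ gives $\partial_bc_i=\alpha_A(J,b)\,h_A'(c_i)/G_E''(c_i)$. The denominator is negative, and $h_A'(c_i)$ has the sign of $(h_A/G_E)'(c_i)$. By Lemma 3.2 with $z=\infty$, we get $\partial_bc_i\le0$ if $c_i<a$, and $\partial_bc_i\ge0$ if $c_i>b$. So every term of the sum is nonnegative.

(iii) By (1), it suffices to take $B=A$. Order the points outside $J$ by traveling leftwards from $a$, through $\infty$, to $b$, and denote this order by $\prec$. Fix $x$, and let $\tau(z)=\kappa_J(z,x)$. For a slit set $K\subseteq A$, put
$$F_K(t)=\lambda_K(x)+\int_{z\in K\setminus J,\ z\prec t}\tau\lambda_K\ =\ \lambda_\emptyset(x)-\int_{z\in K\setminus J,\ z\succ t}\tau\lambda_K .$$
The two expressions agree by (1). As $t$ advances, $F_K$ grows from $\lambda_K(x)$ to $\lambda_\emptyset(x)$. Therefore
$$-\log\theta_K(x)=\int_{K\setminus J}\tau(t)\,\frac{\lambda_K(t)}{F_K(t)}\,dt .$$
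It is thus enough to show that, for $t$ interior to $A_j\setminus J$,
$$\frac{\lambda_A(t)}{F_A(t)}\le\frac{\lambda_K(t)}{F_K(t)}\le\frac{\lambda_{A_j}(t)}{F_{A_j}(t)},$$
where $K$ is the union of $A_j$ with the closure of $\{z\in A\setminus J: z\prec t\}$.

For the right inequality, note that $\lambda_K\le\lambda_{A_j}$ on $A_j$, and that $K$ and $A_j$ agree after $t$. The second expression for $F$ then gives $F_K(t)\ge F_{A_j}(t)$.

For the left inequality, note that $A$ and $K$ agree up to $t$. By (1),
$$1-\frac{\lambda_A(s)}{\lambda_K(s)}=\int_{A\setminus(K\cup J)}\frac{\kappa_{K\cup J}(z,s)}{\lambda_K(s)}\,\lambda_A(z)\,dz,$$
and every $z$ here satisfies $z\succ t$. By Lemma 3.2, the integrand is nondecreasing as $s$ travels from $x$ to $t$. So $\lambda_A/\lambda_K$ is smallest at $t$ along this route. The first expression for $F$ now gives $F_A(t)\ge F_K(t)\,\lambda_A(t)/\lambda_K(t)$. ∎

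### 3.2 The correlation inequality

**Theorem 3.4** *Let $A_1,A_2,\dots$ be finitely many slit sets, and let $B$ be a slit set contained in the interior of $\bigcup_jA_j$. Then*
$$V(J)=\sup_{x\in\operatorname{int}J}\ \frac{\prod_j\alpha_{A_j}(J,x)}{\alpha_B(J,x)}$$
*satisfies $V(J)\le V(J')$ for all intervals $J\subseteq J'$.*

*Proof:* By symmetry, it suffices to fix $a$ and increase $b$. Write $v(b,x)$ for the ratio, and $V(b)$ for its supremum. The endpoints of the given sets cut $(a,\infty)$ into finitely many intervals $(b_1,b_2)$, and we treat each one separately. If a set contains $(b_1,b_2)$, then its union with $J$ does not change with $b$, so (2) holds for it with $\xi=0$. In all cases,
$$2(b-x)\,\partial_b\log v=\sum_j(1-\xi_{A_j})-(1-\xi_B),$$
and every $\xi$ lies in $[0,1]$.

If some $A_j$ contains $(b_1,b_2)$, the right side is nonnegative. Then $v(\cdot,x)$ is nondecreasing for each $x$, up to and including the ends of the interval, and so is $V$.

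Otherwise, $(b_1,b_2)$ misses all the sets. Since $\sum_j(1-\xi_{A_j})\ge1-\prod_j\xi_{A_j}$, the right side is at least $\xi_B-\prod_j\xi_{A_j}$. By Lemma 3.3 (i) and (iii),
$$\xi_B\ge\frac{v(b,x)}{v(b,b)}\prod_j\xi_{A_j}.$$
Hence
$$2(b-x)\,\partial_b\log v(b,x)\ \ge\ \min\Big(0,\ \frac{v(b,x)}{v(b,b)}-1\Big). \tag{3}$$

By (P1), $v$ is $(x-a)^{d/2}$ times a function that is positive and analytic for $a\le x\le b$. Here $d$ is the number of sets $A_j$ containing a left neighborhood of $a$, minus one if $B$ contains such a neighborhood. Thus $d\ge0$.

Fix $[b',b'']\subset(b_1,b_2)$ and $\gamma>0$. Let $(b,x)$ maximize $e^{\gamma b}v(b,x)$ over the region $b'\le b\le b''$, $a\le x\le b$. Suppose that $b<b''$.

- If $x<b$, then $v(b,x)\ge v(b,b)$, so (3) gives $\partial_bv\ge0$. (If $x=a$, then $d=0$, and (3) holds there by continuity.) Increasing $b$ contradicts maximality.
- If $x=b$, then $\beta=\partial_x\log v\ge0$ at this point. Dividing (3) by $2(b-x)$ and letting $x\to b$ gives $\partial_b\log v\ge-\beta/2$. So the derivative of $\log v$ along the diagonal is at least $\beta/2\ge0$. Moving along the diagonal contradicts maximality.

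Thus $b=b''$. Letting $\gamma\to0$ shows that $V$ is nondecreasing on $(b_1,b_2)$.

It remains to consider the two ends, when $b_1>a$ or $b_2<\infty$. Continuity of $v(\cdot,x)$ gives $V(b_1)\le\lim_{b\downarrow b_1}V(b)$. At the other end, Lemma 3.3 (ii) gives $\alpha_{A_j}([a,b],x)\le\alpha_{A_j}([a,b_2],x)$. Also $b_2\notin B$, since $b_2$ is not interior to $\bigcup_jA_j$. So by (P1), $\alpha_B([a,b],x)/\alpha_B([a,b_2],x)\to1$ as $b\uparrow b_2$, uniformly in $x\in(a,b)$. Hence $\lim_{b\uparrow b_2}V(b)\le V(b_2)$. ∎

Take $J'$ so large that it contains all the sets, which makes $V(J')=1$. Letting $B$ exhaust the interior of $\bigcup_jA_j$ and using (P2), we obtain the following.

**Corollary 3.5** *For slit sets $A_1,\dots,A_k$ with union $A$, an interval $J$, and $x$ interior to $J$, we have $\alpha_A(J,x)\ge\prod_j\alpha_{A_j}(J,x)$.*

## 4 Isolated points

**Definition 4.1** A point $p$ of a finite multiset $Q\subset\mathbb R$ is *isolated* in $Q$ if some $f\in\mathcal F_{k,r}$ has $f(p)>2$, and $f<1$ at all the other points of $Q$.

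This is a real-valued relative of non-redundancy in code sparsification [BG25].

### 4.1 A single polynomial

We first show that $r\alpha$ acts as the local degree of a polynomial.

**Lemma 4.2** *Let $q$ be a real polynomial of degree at most $r$, and let $A$ be the closure of $\{x\in\mathbb R:|q(x)|<1\}$. Let $J$ be an interval that meets $A$ and contains a point where $|q|\ge2$. Let $\mu$ be the value of $\alpha_A(J,\cdot)$ at the midpoint of $J$. Then:*

*(i) $\mu\ge c/r$.*

*(ii) Some complex polynomial $\tilde q$ of degree $O(r\mu)$ satisfies $|\tilde q-q|\le|q|/5$ on $J$.*

*Proof:* Assume $J=[0,1]$, and let $E=A\cup J$. In the upper half-plane, $G_E$ is the Poisson integral of its boundary values. Taking the normal derivative at $1/2$ gives
$$\int\frac{G_E(t)}{(t-1/2)^2}\,dt=\pi^2\omega_E(1/2)=2\pi\mu .$$
For $|x|\le5$, the Poisson kernel at $x+4i$ is at most $C/(t-1/2)^2$, so $G_E(x+4i)\le C\mu$. By (P3), the same bound holds at $x+iy$ for all $|y|\le4$.

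Let $x_0$ maximize $|q|$ on $J$. Then $x_0$ also maximizes $|q|$ on $E$. Put $F(z)=q(x_0+z)/q(x_0)$ and $D=Cr\mu$. We have $F(0)=1$, and by (P3), $|F|\le e^D$ for $|z|\le4$.

(i) By Parseval's identity, the coefficients $a_i$ of $F$ satisfy $\sum_{i\ge1}16^i|a_i|^2\le e^{2D}-1$. By Cauchy–Schwarz, $|F-1|^2\le(e^{2D}-1)/15$ on the unit disk. Since $J$ meets $A$, we have $|F|\le1/2$ somewhere in this disk. Hence $D\ge3/4$.

(ii) By Jensen's formula, $F$ has at most $D/\ln2$ zeros $z_i$ with $|z_i|\le2$. Write $F=H\prod_i(1-z/z_i)$. Each linear factor has modulus at least $1$ on $|z|=4$, so $|H|\le e^D$ for $|z|\le4$.

The function $D-\log|H|$ is nonnegative and harmonic for $|z|<2$, and it equals $D$ at the origin. Harnack's inequality gives $|H|\ge e^{-2D}$ on the unit disk. There, the Taylor polynomial of $H$ of degree $d$ has error at most $e^D4^{-d}$. This is at most $|H|/5$ for some $d=O(D)$. Replacing $H$ by this Taylor polynomial yields $\tilde q$. ∎

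### 4.2 Several polynomials

**Theorem 4.3** *Every finite multiset on the line has at most $N=k^{O(k)}\,r^{2k-1}\log^k(2r)$ isolated points.*

*Proof:* Isolated points are distinct, and they remain isolated in any subset. So let $Q$ consist of $2^L$ points, $L\ge1$, all of them isolated. For each *level* $l=1,\dots,L$, cut $Q$ into groups of $2^l$ consecutive points. The convex hull of a group is a *block*.

**Phases.** Fix $p\in Q$, and a function $f=\min_j|q_j|$ isolating it. Let $A_j$ be the closure of $\{|q_j|<1\}$, and let $J_l$ be the block of level $l$ containing $p$. Call $j$ *active* at level $l$ if $A_j$ meets $J_l$. In that case Lemma 4.2 applies to $q_j$ and $J_l$. Some index is active already at level $1$.

Split the levels into maximal runs $[l_i,l_i']$, for $i=1,\dots,u$, on each of which the set $S_i$ of active indices is constant. Then $S_1\subsetneq\dots\subsetneq S_u$, so $u-1\le k-|S_1|$. The sequence $(l_2,\dots,l_u)$ is the *profile* of $p$. There are at most $L^{k-1}$ profiles. Put
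$$\Phi_i(l)=\max_{x\in J_l}\ \prod_{j\in S_i}\alpha_{A_j}(J_l,x)\ \le 1 .$$

**Inside a phase.** Let $J\subseteq J'$ be blocks. Run Brownian motion from infinity, and record the order in which it first visits the blocks inside $J'$ that have the level of $J$. Define
$$W(J\mid J')=\frac{\Pr[\,J\text{ is among the first }kr+1\text{ of them}\,]}{kr+1}.$$
These numbers do not depend on $p$. For fixed $J'$ and a fixed level, they sum to at most $1$.

Consider the blocks of level $l_i$ inside $J_{l_i'}$, and let $B$ be the union of those on which $f<1$ throughout. Then $B$ lies in the interior of $\bigcup_{j\in S_i}A_j$.

Each remaining block other than $J_{l_i}$ has $f<1$ at its endpoints. So it contains an entire component of $\{f\ge1\}$, different from the component of $p$. By Observation 2.1, at most $kr+1$ blocks remain, including $J_{l_i}$. Thus a path that hits $J_{l_i}$ before $B$ has $J_{l_i}$ among its first $kr+1$ blocks.

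Since $\alpha_B(J_{l_i'},\cdot)=1$, Theorem 3.4 and Lemma 3.1 give
$$\Phi_i(l_i)\ \le\ \Phi_i(l_i')\,\max_x\alpha_B(J_{l_i},x)\ \le\ 6(kr+1)\,W(J_{l_i}\mid J_{l_i'})\,\Phi_i(l_i'). \tag{4}$$

**Between phases.** Theorem 3.4 with $B=\emptyset$ gives $\Phi_i(l_{i+1})\ge\Phi_i(l_i')$. Take a point attaining $\Phi_i(l_{i+1})$, and move it a $1/k$ fraction of the way to the midpoint of $J_{l_{i+1}}$. By concavity, the product over $S_i$ keeps at least a $(1-1/k)^k\ge1/4$ fraction of its value. By concavity and Lemma 4.2 (i), each newly active index contributes a factor of at least $c/(kr)$ at the new point. Hence
$$\Phi_{i+1}(l_{i+1})\ \ge\ (Ckr)^{-|S_{i+1}\setminus S_i|}\ \Phi_i(l_i'). \tag{5}$$

**Counting.** Fix a profile. The product $\prod_{i\ge2}W(J_{l_i}\mid J_{l_i'})$ then depends only on the block $I=J_{l_1'}$, and we denote it by $\pi(I)$. Each block of level $l_{i+1}$ contains two blocks of level $l_i'$, so $\sum_I\pi(I)\le2^k$. Multiplying (4) over $i\ge2$ and (5) over $i\ge1$, and using $\Phi_u(L)\le1$, we get
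$$\pi(I)\ \ge\ (Ckr)^{-2(k-|S_1|)}\ \Phi_1(l_1'). \tag{6}$$

First consider the points of this profile with $|S_1|\ge2$. Lemma 4.2 (i) gives $\Phi_1(1)\ge(c/r)^{|S_1|}$. Together with (4) and (6), this implies
$$W(J_1\mid I)\,\pi(I)\ \ge\ (Ckr)^{-(2k+1-|S_1|)}\ \ge\ (Ckr)^{-(2k-1)}.$$
The left side sums to at most $2^k$ over the blocks of level $1$. So there are at most $2^{k+1}(Ckr)^{2k-1}$ such points.

Next, let $X_I$ be the set of points of this profile in $I$ that have $|S_1|=1$. For $p\in X_I$, the single active polynomial $q_p$ has $|q_p(p)|>2$, and $|q_p|<1$ at the other points of $Q\cap I$. Let $\mu$ be the largest of the values that Lemma 4.2 assigns to these polynomials on $I$. By (6), $\mu\le(Ckr)^{2k-2}\pi(I)$.

Replace each $q_p$ by its approximation $\tilde q_p$, of degree $O(r\mu)$. As in Alon's rank argument [Alo03], consider the matrix of powers
$$\Big(\big(\tilde q_p(p')/\tilde q_p(p)\big)^{3L}\Big)_{p,p'\in X_I}.$$
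Its diagonal entries are $1$, and its other entries have modulus at most $(3/4)^{3L}<2^{-L}$. So it is nonsingular. Its rows are evaluations of polynomials of degree $O(Lr\mu)$, and $r\mu\ge c$. Hence $|X_I|=O(Lr\mu)$. Summing over $I$ gives at most $2^kL\,(Ckr)^{2k-1}$ points.

Adding over all profiles, we get $2^L\le L^k(Ckr)^{2k-1}$. This forces $L=O(k\log(2kr))$, and substituting back proves the theorem. ∎

## 5 Coreset for envelopes of polynomials

The *depth* of $p\in P$ is the minimum of $|\{p'\in P: f(p')\ge f(p)/3\}|$ over all $f\in\mathcal F_{k,r}$ with $f(p)>0$. Let $N$ be as in Theorem 4.3.

**Lemma 5.1** *For every integer $t\ge1$, at most $eNt$ points of $P$ have depth at most $t$.*

*Proof:* We use the sampling argument of Clarkson and Shor [CS89]. Keep each point independently with probability $1/t$. Let $p$ have depth at most $t$, and scale the corresponding function so that $f(p)=3$. With probability at least $t^{-1}(1-1/t)^{t-1}\ge1/(et)$, the point $p$ is kept, and every other point with $f\ge1$ is discarded. Then $p$ is isolated in the sample. The claim follows, since the sample never has more than $N$ isolated points. ∎

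**Theorem 5.2** *Let $P$ be any $n$ points on the line, and let $0<\varepsilon<1$. The total sensitivity of $P$ for $\mathcal F_{k,r}$ is at most $k^{O(k)}r^{2k-1}\log^k(2r)\log n$. Moreover, $P$ has an $\varepsilon$-coreset of size $k^{O(k)}r^{2k}\log^k(2r)\,\varepsilon^{-1}\log n$.*

*Proof:* We have $\sigma(p)\le3/\mathrm{depth}(p)$. By Lemma 5.1, the $i$th smallest depth is at least $i/(eN)$. So the total sensitivity is $O(N\log n)$.

For the coreset, let $\delta=\varepsilon/(12kr)$. Let $P_i$ consist of the points with depth in $[2^i,2^{i+1})$, for $0\le i\le\log_2n$. Sort $P_i$, and cut it into chunks of $\max(1,\lfloor\delta2^i\rfloor)$ consecutive points, the last of which may be smaller. Since $|P_i|\le eN2^{i+1}$, this gives $O(N/\delta)$ chunks for each $i$. As in [Har06], represent each chunk by any one of its points, weighted by the size of the chunk.

Fix $f$ and $t>0$. Let $M(t)$ be the number of points of $P$ with $f>t$, and let $M'(t)$ be the total weight of the representatives with $f>t$. Only chunks that have points on both sides of this threshold contribute to $M(t)-M'(t)$.

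By Observation 2.1, each $P_i$ has at most $2kr$ such chunks. None is a singleton, so each has at most $\delta2^i$ points. Each also contains a point $p$ with $f(p)>t$, so $2^i\le\mathrm{depth}(p)\le M(t/3)$. Summing over $i$ gives $|M(t)-M'(t)|\le4kr\delta\,M(t/3)$. Therefore
$$|f(P)-f(\mathcal S)|\le\int_0^\infty4kr\delta\,M(t/3)\,dt=12kr\delta\,f(P)=\varepsilon f(P).\qquad∎$$

### 5.1 A lower bound

Fix $0<\eta<1$.

**Definition 5.3 (Comb.)** A *comb* is a finite set $X\subset\mathbb R$, partitioned into ordered lists called *teeth*. A *prefix* is a nonempty initial segment of one tooth. The comb has *type* $(d_1,\dots,d_u)$ if, for every prefix $U$, there are polynomials $q_1,\dots,q_u$ with $\deg q_j\le d_j$ such that:

(a) On $U$, we have $q_1>1-\eta$, and $|q_j-1|<\eta$ for $j\ge2$.

(b) On $X\setminus U$, we have $\min_j|q_j|<\eta$.

These are finitely many strict inequalities, so they survive small perturbations. They are also preserved by affine changes of the variable.

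Let $\zeta=\eta/2$. The list $\zeta,\zeta^2,\dots,\zeta^\nu$ is a comb of type $(1)$ with one tooth: for the prefix of length $i$, use $x/\zeta^i$. This is the geometric sequence of [Har06, Lemma 3.9]. Recursive copying also appears there, in Section 5.1.1. We need two different copying steps. The first uses copies of equal size, and spends the unused degree of the newest polynomial.

**Lemma 5.4** *Given a comb $X$ of type $(d_1,\dots,d_{u-1},1)$, there are $s$ affine copies of $X$ that together form a comb of type $(d_1,\dots,d_{u-1},2s-1)$.*

*Proof:* Let $X_i=i+\delta X$, for $i=1,\dots,s$. For a prefix in $X_i$, take the polynomials $q_j((x-i)/\delta)$, and multiply the last one by
$$\prod_{l\ne i}\Big(\frac{x-l}{i-l}\Big)^2 .$$
As $\delta\to0$, this factor tends to $1$ on $X_i$. On any other copy, the new last polynomial is $O(1/\delta)\cdot O(\delta^2)$, which tends to $0$. So a small enough $\delta$ works. ∎

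The second step uses copies of very different sizes. One root is enough to make a polynomial small on a much smaller copy, whatever its degree already is. All the larger copies are handled together by one new linear polynomial.

**Lemma 5.5** *Given a comb $X$ of type $(d_1,\dots,d_u)$, there are $s$ affine copies of $X$ that together form a comb of type $(d_1,\dots,d_{u-1},d_u+s-1,1)$.*

*Proof:* Let $X_i=\zeta^i+\delta_iX$. We choose $\delta_s,\delta_{s-1},\dots,\delta_1$ in this order, each sufficiently small. For a prefix in $X_i$, take the polynomials $q_j((x-\zeta^i)/\delta_i)$, and multiply the last one by
$$\prod_{l<i}\frac{x-\zeta^l}{\zeta^i-\zeta^l}.$$
Then add the polynomial $q_{u+1}=x/\zeta^i$.

- On $X_i$, both the new factor and $q_{u+1}$ tend to $1$ as $\delta_i\to0$.
- On $X_l$ with $l>i$, the polynomial $q_{u+1}$ tends to $\zeta^{l-i}<\eta$ as $\delta_l\to0$.
- For $l<i$, the modified $u$th polynomial vanishes at $\zeta^l$, and it is fixed before $\delta_l$ is chosen. So it tends to $0$ on $X_l$ as $\delta_l\to0$. ∎

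**Theorem 5.6** *Let $k\ge2$, $m=\lceil r/3\rceil^{2k-1}$, $n\ge m$, $\nu=\lfloor n/m\rfloor$ and $0<\varepsilon\le1/10$. There is a set $P$ of $n$ points on the line whose total sensitivity for $\mathcal F_{k,r}$ is at least $\frac m2\ln(1+\nu)$, and for which every $\varepsilon$-coreset has size at least*
$$\frac{m}{10\varepsilon}\,\ln(1+5\varepsilon\nu).$$

*Proof:* Let $s=\lceil r/3\rceil$ and $\eta=\varepsilon/(3n)$. Start with one tooth of length $\lceil n/m\rceil$, and apply Lemma 5.4. Then, $k-1$ times, apply Lemma 5.5 followed by Lemma 5.4. The result has $s^{2k-1}=m$ teeth and type $(3s-2,\dots,3s-2,2s-1)$. There are $k$ entries, and each is at most $r$. Delete the last point of some teeth, leaving a set $P$ of exactly $n$ points.

Since $k\ge2$, every prefix $U$ has a function $f_U\in\mathcal F_{k,r}$ that is within $\eta$ of the indicator of $U$ on all of $P$. So the $i$th point of a tooth has sensitivity at least $(1-\eta)/(i+\eta n)\ge1/(2i)$. Summing proves the first claim.

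Let $\mathcal S$ be an $\varepsilon$-coreset. The constant function $1$ shows that its total weight is at most $1.1n$. Comparing $f_U(\mathcal S)$ with $f_U(P)$, we find that the coreset weight $w(U)$ of a prefix satisfies
$$\big|w(U)-|U|\big|\le\varepsilon|U|+2.2\eta n\le2\varepsilon|U|.$$

Let $i_0=0$ and $i_{t+1}=\lfloor(1+5\varepsilon)i_t\rfloor+1$. Since $\varepsilon\le1/10$, we have $(1-2\varepsilon)i_{t+1}>(1+2\varepsilon)i_t$. So, whenever $i_{t+1}\le\nu$, every tooth has a coreset point at a position in $(i_t,i_{t+1}]$. Now $i_1=1$ and $i_t\le(e^{5\varepsilon t}-1)/(5\varepsilon)$. Hence every tooth contains at least
$$\max\Big(1,\Big\lfloor\frac{\ln(1+5\varepsilon\nu)}{5\varepsilon}\Big\rfloor\Big)\ \ge\ \frac{\ln(1+5\varepsilon\nu)}{10\varepsilon}$$
coreset points. ∎

### 5.2 Applications

Consider fitting $k$ polynomials of degree at most $r$ to points $(x_i,y_i)$ in the plane. The $i$th point pays $c_i=\min_j|y_i-q_j(x_i)|$. Sensitivities and coresets are defined as before, now for the sum $\sum_ic_i$.

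We use the following sampling theorem [FL11, BFL16]. Suppose that positive numbers $s_i$ bound the sensitivities and sum to $\mathfrak S\ge2$, and that the ranges $\{i:c_i\ge t\,s_i\}$, over all queries and all $t\ge0$, have VC dimension at most $d$. Then there is an $\varepsilon$-coreset of size $O(d\,\mathfrak S\log\mathfrak S/\varepsilon^2)$.

**Theorem 5.7** *For any $n$ points in the plane, this problem has total sensitivity at most*
$$\mathfrak S=k^{O(k)}r^{2k-1}\log^k(2r)\log n,$$
*and an $\varepsilon$-coreset of size $O(kr\log k\cdot\mathfrak S\log\mathfrak S/\varepsilon^2)$. The lower bounds of Theorem 5.6 hold for it as well, under the assumptions of that theorem.*

*Proof:* We follow the projection argument of Varadarajan and Xiao [VX12]. Fix an optimal solution, with costs $c_i^*$. Move each point vertically onto the optimal graph that serves it. This splits the points into $k$ groups.

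Given a query, let $c_i'$ be the cost of the moved point, so that $|c_i-c_i'|\le c_i^*$. Within a group, $c_i'$ is the value at $x_i$ of a single function of $\mathcal F_{k,r}$. Let $\sigma_i$ be the sensitivity of $x_i$ within its group. Since $\sum_lc_l^*\le\sum_lc_l$,
$$c_i\ \le\ c_i^*+\sigma_i\sum_lc_l'\ \le\ \Big(\frac{c_i^*}{\sum_lc_l^*}+2\sigma_i\Big)\sum_lc_l ,$$
where $0/0$ is read as $0$. Applying Theorem 5.2 to each group bounds the total sensitivity.

In the coordinates $(1,x_i,\dots,x_i^r,y_i,s_i)$, each range is an intersection of $k$ unions of two halfspaces. So $d=O(kr\log k)$, and the coreset bound follows. For the lower bounds, place the set of Theorem 5.6 on the $x$-axis. ∎

## 6 Conclusions

For fixed $k\ge2$ and large $n$, we determined the exponent of $r$ in the worst-case total sensitivity of $\mathcal F_{k,r}$: it is $2k-1$. For the coreset size, in the range of our lower bound, the dependence on $n$ and $\varepsilon$ is tight, but we only place the exponent of $r$ between $2k-1$ and $2k$. The extra factor comes from the $2kr$ chunks of each class $P_i$ that a level set can cut. We expect the lower bound to be the truth.

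We do not know whether the factor $\log^k(2r)$ is needed, and we made no attempt to optimize the factor $k^{O(k)}$. Our upper bounds are existence statements, and a fast algorithm for approximating depths would be useful.

## References

[Alo03] N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.*, 273:31–53, 2003.

[BFL16] V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

[BG25] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *Proc. STOC*, 2025.

[CS89] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[EV05] M. Edwards and K. Varadarajan. No coreset, no cry: II. In *Proc. FSTTCS*, 2005.

[FFS06] D. Feldman, A. Fiat, and M. Sharir. Coresets for weighted facilities and their applications. In *Proc. FOCS*, 2006.

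[FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011.

[Fom01] S. Fomin. Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.*, 353:3563–3583, 2001.

[FS12] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *Proc. SODA*, 2012.

[Har04] S. Har-Peled. No coreset, no cry. In *Proc. FSTTCS*, 2004.

[Har06] S. Har-Peled. Coresets for discrete integration and clustering. In *Proc. FSTTCS*, 2006.

[LS10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proc. SODA*, 2010.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[ST97] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[Tot01] V. Totik. Polynomial inverse images and polynomial inequalities. *Acta Math.*, 187:139–160, 2001.

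[TWZ+22] M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. arXiv:2203.04370, 2022.

[VX12] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012. arXiv:1209.4893.
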